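# Warm-start sampling from quadratic plus max-affine potentials at the square root of the Lipschitz constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matrix–vector query complexity of sampling from a distribution on $\mathbb R^d$ whose potential is a quadratic with Hessian between $I$ and $\kappa I$ plus a maximum of $n$ affine functions with slopes at most $G$. Nesterov smoothing turns this into a smooth problem with condition number of order $G^2$ or more, so even an accelerated smooth sampler has a bound linear in $G$. We show that, from a warm start, the optimal exponent of $G$ is $1/2$. Given one draw from an $M$-warm distribution, our algorithm reaches total variation error $\mathcal E$ with $\sqrt{G+\kappa}\,(nG\kappa M/\mathcal E)^{o(1)}\log^3(2d)$ queries. We also prove that $\Omega(\sqrt{G+\kappa})$ queries are necessary, for suitable constant values of $M$ and $\mathcal E$. The algorithm does not smooth the potential. It records noisy values of a few nearby affine pieces, which makes the conditional law almost exactly Gaussian, and then takes an overrelaxed Gaussian step.

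## I. Introduction

Non-smooth potentials arise in robust Bayesian inference and in other models built from worst-case losses, and they usually come with an explicit formula. In optimization, Nesterov [2] showed that such a formula allows faster algorithms than a subgradient oracle does. Fan, Yuan, Liang and Chen [1] brought this idea to sampling. They smooth a potential with max-structure and pass the result to a smooth sampler. Their work leaves open how much the structure is ultimately worth.

We answer this question, for warm starts, in the basic case
$$
\pi(x)\propto e^{-s(x)},\qquad s(x)=f(x)+G\max_{1\le i\le n}\{\langle a_i,x\rangle-b_i\}.\tag{1}
$$
Here $|a_i|\le1$, $G\ge1$, and $f$ is quadratic with Hessian $I\preceq H\preceq\kappa I$. In the notation of [1], a rescaling gives $G=\lambda_h/\sqrt\alpha$ and $\kappa=L_f/\alpha$. The synthetic example of [1] is an instance with $\kappa=1$.

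Let $A$ be the matrix with rows $a_i$. A *query* returns $Ax$, $A^\top y$ or $\nabla f(x)$ at a chosen argument. Thus one gradient of Nesterov's smoothed potential costs three queries. A law is *$M$-warm* if its density with respect to $\pi$ is at most $M$. We prove that the cost of turning a warm draw into an accurate one is
$$
(G+\kappa)^{1/2+o(1)}
$$
queries when $n$, $d$, $M$ and $1/\mathcal E$ range up to polynomials in $G+\kappa$. The upper bound assumes nothing about the conditioning or the arrangement of the $a_i$.

The exponent comes from a balance of two costs. A chain with momentum that moves each coordinate by $\delta$ needs about $1/\delta$ steps. We show that the kinks which obstruct one such step lie, up to a harmless error, in about $G\delta$ directions. A single random sketch of $A$ of that size preconditions every linear system on so few rows. The costs $1/\delta$ and $G\delta$ agree at $\delta=G^{-1/2}$.

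**Related Works.** Take $\kappa=1$. The total variation bound of [1] is $\widetilde O(G^2\sqrt d/\mathcal E)$. The proximal sampler [3] needs $\widetilde O(G^2)$ queries in any dimension, and uses neither the structure nor a warm start [4]–[6]. The proximal bouncy particle sampler [7] has square-root dependence on the condition number from a warm start. Applied after smoothing, it gives $\widetilde O(Gd^{1/4})$ at constant accuracy. A final rejection test can remove the smoothing bias [8], and the dimension dependence of smooth sampling can be made subpolynomial [9]. None of these bounds is sublinear in $G$. In optimization, the matrix–vector complexity of matrix games was recently shown to be lower than the rate given by smoothing [10].

Our outer iteration is Gaussian overrelaxation [11] of the proximal sampler, and [7] is its closest predecessor; see also [12]. Steps adapted to nearby constraints go back to the Dikin walk [13]. A Gibbs sampler in that geometry samples a polytope with $n$ constraints in $\widetilde O(n)$ iterations [14]. We credit other borrowed ideas where they are used.

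Our contributions are as follows.

i) We give a sampler for (1) that uses $\sqrt{G+\kappa}$ queries from a warm start, up to subpolynomial factors (Theorem 1).

ii) We prove two geometric estimates on which it rests. Few directions matter near a typical point (Proposition 1). Gradients of solutions to the resolvent equation satisfy a weak Hardy inequality whose constant depends on neither $d$ nor $n$ (Lemma 3).

iii) We prove a matching lower bound for randomized algorithms that receive a warm start, at constant warmness and accuracy (Theorem 2).

## II. Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm, and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive absolute constants. Algorithms use exact real arithmetic and know $b$, $G$, $\kappa$ and $M$.

### A. Nesterov smoothing

With the entropy prox-function and intensity $\beta$, the smoothed potential differs from $s$ by at most $\beta\log n$ and is $(\kappa+G^2/\beta)$-smooth [1], [2]. The factor $G^2$ cannot be avoided. A second difference at spacing $C/G$ shows that any function within a constant of $G|x|$ has smoothness $\Omega(G^2)$. We therefore keep the kinks and treat only those near the current point.

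### B. Standard facts

We use the following results; see [15], [16].

**(F1)** Suppose a probability density on an affine space is $e^{-V}$, where $V(x)-\frac12x^\top Sx$ is convex and $S\succ0$. Then $\langle a,x-\mathbb Ex\rangle$ is sub-Gaussian with variance proxy $a^\top S^{-1}a$. The Poincaré inequality holds with constant $\|S^{-1}\|_{\rm op}$.

**(F2)** Let $\mu=e^{-V}$ be a probability density with $V$ smooth and convex. Put $\mathcal L=\Delta-\nabla V\cdot\nabla$, $\mathcal R=(1-\mathcal L)^{-1}$ and $\psi=\mathcal Rg$. Then $\|\psi\|_\infty\le\|g\|_\infty$, $\|\nabla\psi\|_\infty\le2\|g\|_\infty$, $\mathbb E_\mu\mathcal L\psi=0$, and
$$
\mathbb E_\mu[\psi^2+|\nabla\psi|^2]=\mathbb E_\mu[g\psi],\qquad
\mathbb E_\mu\big[\|\nabla^2\psi\|_F^2+\nabla\psi^\top\nabla^2V\nabla\psi\big]\le\|\mathcal L\psi\|_2^2\le\|g\|_2^2 .
$$

**(F3)** Let $\gamma=\mathcal N(m,B^{-1})$. If a set has measure $\Phi(a)$, its $r$-neighbourhood in the norm $|B^{1/2}\cdot|$ has measure at least $\Phi(a+r)$. For a vector field $X\in H^1(\gamma)$, the function $\operatorname{div}_\gamma X=\operatorname{div}X-\langle B(u-m),X\rangle$ has mean zero, and
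$$
\mathbb E_\gamma(\operatorname{div}_\gamma X)^2\le\mathbb E_\gamma\big[X^\top BX+\|\nabla X\|_F^2\big].
$$

**(F4)** A matrix with $r$ rows and independent $\mathcal N(0,1/r)$ entries preserves squared norms within a factor $2$ on a fixed subspace of dimension at most $cr$, with probability at least $1-2e^{-cr}$.

## III. Sampling by local Gaussian conditioning

### A. Problem setup and algorithm

Throughout, let $M\ge1$, $0<\mathcal E<1$, and
$$
N=10\,nG\kappa M/\mathcal E,\qquad \ell=\log N .
$$
By decreasing $\mathcal E$, we may assume that $N$ exceeds any given absolute constant.

We work on the epigraph. For $u=(x,t)\in\mathbb R^{d+1}$ define
$$
c_i=(-a_i,1),\qquad z_i(u)=\langle c_i,u\rangle+b_i,\qquad P=\{u:z_i(u)\ge0\text{ for all }i\},
$$
$$
U(u)=f(x)+Gt,\qquad \bar H=\nabla^2U,\qquad \bar\pi\propto e^{-U}\mathbf 1_P .
$$
Under $\bar\pi$, the point $x$ has law $\pi$, and $\min_iz_i(u)$ is an independent exponential variable of rate $G$. Adding such a variable lifts an $M$-warm start for $\pi$ to one for $\bar\pi$.

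A typical point of $P$ may be close to very many facets. The next result says that their normals are nevertheless close to one small subspace. Proofs are deferred to the Appendix.

**Proposition 1.** *Let $\Delta=(G+\kappa)^{-1/2}$ and $\Theta=\exp(C_0\sqrt{\ell\log\ell})$, where $C_0$ is a large absolute constant. With probability at least $1-N^{-50}$ over $u\sim\bar\pi$, there is a subspace $W$ with*
$$
\dim W\le\Theta\sqrt G,\qquad \operatorname{dist}(c_i,W)\le\Theta\,z_i(u)/\Delta\quad\text{for all }i .
$$

The parameters of the algorithm are
$$
\delta=\frac{\Delta}{\ell^3\Theta},\qquad q=\delta^{-2},\qquad k=\lceil\ell^2\Theta\sqrt G\rceil,\qquad T=\lceil\ell^7/\delta\rceil,
$$
$$
J=\lceil100\ell\rceil,\qquad \tau_j=2^{2-j}\ell^2\delta,\qquad w_j=\ell^4/\tau_j^2 .
$$
Note that $k\le1/\delta\le T\le N$.

*The sketch.* Draw a matrix $\Omega$ as in (F4) with $\lceil Ck\ell\rceil$ rows. One query per row gives all the vectors $\tilde c_i=\Omega c_i$. By a union bound, with probability at least $1-N^{-50}$,
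$$
\tfrac12|e|^2\le|\Omega e|^2\le2|e|^2\quad\text{for every linear combination $e$ of at most $k+1$ of the $c_i$.}\tag{2}
$$
We fix such an $\Omega$ from now on.

*Pins.* A *pin* is a pair $(i,w)$ consisting of a facet and a precision. For a list $\mathcal S$ of pins, put
$$
Q=qI+\sum_{(i,w)\in\mathcal S}w\,c_ic_i^\top,\qquad \widetilde Q=qI+\sum_{(i,w)\in\mathcal S}w\,\tilde c_i\tilde c_i^\top .
$$

**Algorithm 1: Localization.** The input is a pair $(u,y)$.

1. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_J$ with average $\bar\xi$. Set $y_j=y+\delta\sqrt J(\xi_j-\bar\xi)$, $\mathcal S=\emptyset$ and $I_1=\{1,\dots,n\}$.
2. For $j=1,\dots,J$:
   - While $|\mathcal S|<k$ and some $i\in I_j$ has $w_j\tilde c_i^\top\widetilde Q^{-1}\tilde c_i>1$, append $(i,w_j)$ to $\mathcal S$ for the least such $i$.
   - For every $(i,w)\in\mathcal S$, draw a new *reading* $o\sim\mathcal N(z_i(u),1/w)$.
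   - With these readings, set $\hat u=y_j+Q^{-1}\sum_{\mathcal S}w\,(o-z_i(y_j))\,c_i$.
   - Set $I_{j+1}=\{i\in I_j:z_i(\hat u)\le2\tau_j\}$.
3. Return the *record* $\omega$, which consists of $y$, the $\xi_j$ and all readings.

Step 1 is Gaussian data fission [17]. If $y\sim\mathcal N(u,\delta^2I)$, then given $u$ the $y_j$ are independent with law $\mathcal N(u,J\delta^2I)$. They reveal nothing about $u$ beyond $y$.

Every decision in Algorithm 1 is a function of earlier entries of the record. Hence, if $u\sim\bar\pi$, Bayes' rule shows that $u$ given $\omega$ has law $p_\omega\propto e^{-U_\omega}\mathbf 1_P$, where
$$
U_\omega(u)=U(u)+\frac q2|u-y|^2+\frac12\sum_\omega w\,(z_i(u)-o)^2 .
$$
Here $\sum_\omega$ runs over all readings, of which there are at most $Jk$. The function $U_\omega$ is quadratic. Denote its minimizer by $m$, and put
$$
\Pi=\sum_\omega w\,c_ic_i^\top,\qquad B=qI+\bar H+\Pi,\qquad \gamma_\omega=\mathcal N(m,B^{-1}),\qquad \Xi=I-(q-1)B^{-1}.
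$$
Then $p_\omega$ is $\gamma_\omega$ conditioned on $P$. The choice of parameters gives $qI\preceq B\preceq N^{150}I$.

A *reflection step* from a position and velocity $(u,v)$ sets $y=u+\delta v$, runs Algorithm 1, and proposes
$$
u^\circ=m-\cos(\Xi)(u-m)+\sin(\Xi)\zeta,\qquad \zeta\sim\mathcal N(0,B^{-1}).\tag{3}
$$
It sets $u'=u^\circ$ if $u^\circ\in P$, and $u'=u$ otherwise. The new velocity is $v'=(u'-y)/\delta$. In directions untouched by pins and curvature, this is approximately the free motion $u'=u+2\delta v$, $v'=v$.

The proposal is reversible for $\gamma_\omega$, so the move is reversible for $p_\omega$. In stationarity, $(u',\omega)$ therefore has the same law as $(u,\omega)$. It follows that the step preserves $\bar\pi\otimes\mathcal N(0,I)$.

A *Gibbs step* is the same procedure with a fresh velocity and the proposal $u^\circ=m+\zeta$.

**Algorithm 2: Sampler.** Lift the initial point and draw the sketch. Then perform $\lceil C\ell\rceil$ rounds and output the $x$-coordinate. In each round:

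- with probability $1/2$, do nothing;
- with probability $1/4$, make one Gibbs step;
- with probability $1/4$, draw $v\sim\mathcal N(0,I)$ and make a number of reflection steps chosen uniformly from $\{1,\dots,T\}$.

### B. The conditional law is nearly Gaussian

Put $\sigma_i^2=c_i^\top B^{-1}c_i$ and $P_\omega=\{u:z_i(u)\ge\sigma_i\text{ for all }i\}$. Call a record *good* if
$$
\gamma_\omega(P_\omega)\ge1-e^{-\ell^2/4}.
$$

**Lemma 1.** *In a stationary step, the following hold.*

*(a) With probability at least $1-e^{-\ell^2}$, every pin $(i,w)$ satisfies $w\le36\ell^4/z_i(u)^2$.*

*(b) With probability at least $1-N^{-49}$, the record is good.*

A step therefore reduces to linear algebra on at most $k$ rows of $A$. We never read these rows. We use the sketch as a preconditioner, in the manner of [18].

**Lemma 2.** *Either kind of step can be simulated with $O(\log^3(Nd))$ queries. From a stationary input, the simulated and exact steps can be coupled to agree with probability at least $1-N^{-10}$.*

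## IV. Non-asymptotic convergence analysis

The main difficulty is that pins destroy momentum, and we must show that they do little harm to slow modes. As in hypocoercivity arguments [19], [20], we follow the quantity $\langle v,Y(u)\rangle$, where the field $Y$ solves a divergence equation. Estimate (6) below shows that $Y$ is nearly tangent to all nearby facets at once.

**Lemma 3.** *Let $\varphi:P\to[-1,1]$ have mean zero under $\bar\pi$. There is a field $Y\in H^1_{\rm loc}(\operatorname{int}P)$ with $|Y|\le2$ such that, for $h=\operatorname{div}Y-\langle\nabla U,Y\rangle$,*
$$
\mathbb E[\varphi h]\le-\tfrac17\|\varphi\|_2^2,\qquad \|h\|_2\le2\|\varphi\|_2,\tag{4}
$$
$$
\mathbb E\big[|Y|^2+Y^\top\bar HY+\|\nabla Y\|_F^2\big]\le2\|\varphi\|_2^2,\tag{5}
$$
$$
\bar\pi\Big(\max_i\frac{|\langle c_i,Y\rangle|}{z_i}>\lambda\Big)\le\frac{C\|\varphi\|_2^2}{\lambda^2}\qquad\text{for all }\lambda>0.\tag{6}
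$$

The proof of (6) combines the Alexandrov–Bakelman–Pucci method [21] with a decomposition by an obstacle problem. The latter is adapted from the work of Ouyang, Spector and Stockdale on Riesz transforms [22].

Next we split one step into a telescoping term, forward and backward martingale differences, and remainders. This follows the idea of Lyons and Zheng [23].

**Lemma 4.** *In Lemma 3, suppose that $\|\varphi\|_2\ge N^{-2}$. For a stationary reflection step,*
$$
h(u)+h(u')=\frac{\langle v',Y(u')\rangle-\langle v,Y(u)\rangle}{\delta}+R_\omega(u)+R_\omega(u')+Z^++Z^-+\mathrm{err},\tag{7}
$$
*where*

- *$R_\omega=0$ unless $\omega$ is good, $\mathbb E[R_\omega(u)\mid\omega]=0$, and $\|R_\omega(u)\|_2\le C\|\varphi\|_2$;*
- *$\mathbb E[Z^+\mid u,v]=0$, $\mathbb E[Z^-\mid u',v']=0$, and $\|Z^\pm\|_2^2\le C\ell^6k\|\varphi\|_2^2$;*
- *$\mathbb E|\mathrm{err}|\le N^{-10}$.*

Let $\mathcal K$ be the kernel of one exact round of Algorithm 2. Let $\mathcal D(\varphi)=\mathbb E_{\bar\pi}[\varphi\,(I-\mathcal K)\varphi]$ be its Dirichlet form. Averaging (7) along a trajectory gives a weak Poincaré inequality, and hence the main result.

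**Proposition 2.** *If $|\varphi|\le1$, $\mathbb E_{\bar\pi}\varphi=0$ and $\|\varphi\|_2\ge N^{-2}$, then $\mathcal D(\varphi)\ge c\|\varphi\|_2^2$.*

**Theorem 1.** *Let $\pi$ be as in (1), with $|a_i|\le1$, $G\ge1$, and $f$ quadratic with $I\preceq\nabla^2f\preceq\kappa I$. Given one draw from an $M$-warm law, Algorithm 2 with simulated steps outputs a point whose law is within $\mathcal E$ of $\pi$ in total variation. It makes at most*
$$
\sqrt{G+\kappa}\;\exp\!\big(C\sqrt{\log N\,\log\log N}\big)\,\log^3(2d),\qquad N=10\,nG\kappa M/\mathcal E,
$$
*queries. Its remaining arithmetic is polynomial in $N$ and $d$.*

## V. A matching lower bound

For the dependence on $G$, the hard instance is the synthetic example of [1]: an isotropic quadratic plus a multiple of $\|\Gamma x\|_\infty$. We take $\Gamma$ to be a square Gaussian matrix.

**Theorem 2.** *There are absolute constants $M_0,\mathcal E_0,c,C>0$ with the following property. Let $G+\kappa\ge C$. Suppose that a randomized algorithm, given one draw from an unknown $M_0$-warm law, has total variation error at most $\mathcal E_0$ on every instance of (1) with $n,d\le\sqrt{G+\kappa}$. Then it makes at least $c\sqrt{G+\kappa}$ queries in the worst case.*

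The proof uses the principle that adaptive queries leave a Gaussian block of the matrix unexplored [24], which was applied to Gaussian sampling in [25]. A warm start is itself informative about $\Gamma$. We show that its only effect on the unexplored block is a tilt by the absolute determinant.

## VI. Conclusion

For a strongly convex quadratic plus a maximum of affine functions, warm-start sampling takes $(G+\kappa)^{1/2+o(1)}$ matrix–vector queries when the other parameters are polynomially bounded. The max-structure thus yields more than the square-root gain that Nesterov smoothing suggests.

The result has three limits. It does not produce the warm start, and we do not determine the cold-start exponent. It counts queries rather than arithmetic, with an overhead that is subpolynomial rather than polylogarithmic. Finally, it does not cover the non-quadratic $f$, nonlinear $h$ or general dual sets of [1].

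## Appendix

Since $N$ is large, $e^{-c\ell^2}$ is smaller than any fixed power of $1/N$. We use this without comment. The proof of Proposition 1 does not depend on the lemmas.

### A. Proof of lemmas

**Proof (Lemma 1).** We have
$$
c_i^\top Q^{-1}c_i=\min_\theta\Big\{q^{-1}\Big|c_i-\sum_l\theta_lc_{i_l}\Big|^2+\sum_l\theta_l^2/w^{(l)}\Big\},
$$
where $(i_l,w^{(l)})$ are the pins. The same formula holds for the sketched vectors. By (2), $c_i^\top Q^{-1}c_i$ and $\tilde c_i^\top\widetilde Q^{-1}\tilde c_i$ agree within a factor $2$.

(a) Consider a stage $j$ whose while loop ends with $|\mathcal S|<k$. Then $c_i^\top Q^{-1}c_i\le2/w_j$ for all $i\in I_j$. Moreover,
$$
\hat u-u=Q^{-1}\Big(q(y_j-u)+\sum_{\mathcal S}w\,(o-z_i(u))\,c_i\Big).\tag{8}
$$
The pins depend only on $y_1,\dots,y_{j-1}$ and earlier readings. Given these and $u$, the vector (8) is a centered Gaussian with covariance between $Q^{-1}$ and $JQ^{-1}$. Hence, for $i\in I_j$, the event $|z_i(\hat u)-z_i(u)|>\tau_j$ has conditional probability at most $2e^{-\ell^4/(4J)}$.

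Outside an event of probability $e^{-\ell^2}$, no such deviation occurs in any such stage. In those stages we then have
$$
z_i(u)\le3\tau_j\ \text{ for }i\in I_{j+1},\qquad z_i(u)>\tau_j\ \text{ for }i\in I_j\setminus I_{j+1}.\tag{9}
$$
Stage 1 creates no pin, because $w_1=q/4$ and $|\tilde c_i|^2\le4$. If a pin is created at stage $j\ge2$, then (9) applies to stage $j-1$. It gives $z_i(u)\le6\tau_j$, which is (a).

(b) Suppose also that the subspace $W$ of Proposition 1 exists. Every pin then satisfies
$$
q^{-1}w\operatorname{dist}(c_i,W)^2\le36/\ell^2\le1/10.
$$
Appending a pin multiplies $\det Q$ by $1+w\,c_i^\top Q^{-1}c_i\ge3/2$. If there were $k$ pins, Fischer's inequality for the blocks $W$ and $W^\perp$ would give
$$
(3/2)^k\le\det(Q/q)\le N^{150\dim W}e^{k/10}.
$$
This contradicts $k\ge\ell^2\Theta\sqrt G$. So (9) holds at every stage.

Except with probability $3G\tau_J\le N^{-50}$, we also have $\min_iz_i(u)>3\tau_J$, and so $I_{J+1}$ is empty. Each $i$ is then removed at some stage $j$. Since $B\succeq Q$, we get $z_i(u)>\tau_j\ge\ell^2\sigma_i/\sqrt2\ge\ell\sigma_i$.

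Thus $u$ lies in $P'=\{z_i\ge\ell\sigma_i\text{ for all }i\}$ except with probability $3N^{-50}$. By Markov's inequality, $p_\omega(P')\ge1/2$ except with probability $N^{-49}$.

For such a record, write $\gamma_\omega(P')=\Phi(a)$. In the norm $|B^{1/2}\cdot|$, the $\ell$-neighbourhood of $P'$ lies in $P$ and its $(\ell-1)$-neighbourhood lies in $P_\omega$. By (F3),
$$
\Phi(a+2)\le\gamma_\omega(P)\le2\Phi(a).
$$
The ratio $\Phi(a+2)/\Phi(a)$ is decreasing in $a$ and exceeds $2$ at $a=-1$. Hence $a\ge-1$, and $\gamma_\omega(P_\omega)\ge\Phi(\ell-2)\ge1-e^{-\ell^2/4}$. ∎

**Proof (Lemma 2).** Put $L=\log(Nd)$. Each of the matrices $Q$ and $qI+\Pi$ has the form $qI+F^\top DF$. Here $F$ consists of at most $k$ of the rows $c_i^\top$, and $D$ is a known positive diagonal matrix. A product with $F$ or $F^\top$ costs one query. Woodbury's identity reads
$$
(qI+F^\top DF)^{-1}=q^{-1}\big(I-F^\top(qD^{-1}+FF^\top)^{-1}F\big).
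$$
By (2), the known matrix $qD^{-1}+F\Omega^\top\Omega F^\top$ is within a factor $2$ of the inner matrix. All condition numbers are $N^{O(1)}$. So, for any fixed $C_1$, preconditioned Richardson iteration applies the inverse to operator-norm error $(Nd)^{-C_1}$ with $O(L)$ queries.

Products with $\bar H$ are available from $\nabla f$, and $\bar H\preceq qI/2$. Preconditioning by $qI+\Pi$ therefore applies $B^{-1}$ with $O(L^2)$ queries. Taylor polynomials of degree $O(L)$ approximate $\cos\Xi$, $\sin\Xi$ and $(qI+\bar H)^{1/2}$. We generate
$$
\zeta=B^{-1}\Big((qI+\bar H)^{1/2}\xi+\sum_\omega\sqrt w\,\xi'c_i\Big),
$$
where $\xi$ is a standard Gaussian vector and each reading has its own standard Gaussian scalar $\xi'$. The mean of (3) is $u-(I+\cos\Xi)B^{-1}\nabla U_\omega(u)$. Thus $O(L^3)$ queries replace each matrix by a linear map within $(Nd)^{-C_1}$ of it.

In stationarity, every vector to which these maps are applied has second moment $(Nd)^{O(1)}$. For $\nabla U$, this follows from (F1) and $|\nabla f(\mathbb E_\pi x)|\le G$, which is a consequence of $\mathbb E_\pi\nabla s=0$.

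By (8), each exact value $z_i(\hat u)$ is conditionally Gaussian with variance at least $N^{-150}$. For large $C_1$, all threshold tests therefore agree with the exact ones except with probability $N^{-11}$.

Given $(u,\omega)$, the exact and simulated proposals are both Gaussian, and the exact covariance is at least $N^{-160}I$. For large $C_1$, the formula for Gaussian relative entropy and Pinsker's inequality bound their expected total variation distance by $N^{-11}$. The Gibbs step is treated in the same way. ∎

**Proof (Lemma 3).** First work in the setting of (F2). Let $D_V(p,u)=V(p)-V(u)-\langle\nabla V(u),p-u\rangle$. We claim that for all $g\in L^2(\mu)$ and all real $\theta\ne0$,
$$
\mu\big\{u:D_V(u+\theta\nabla\mathcal Rg(u),\,u)>1\big\}\le C\theta^2\|g\|_2^2.\tag{10}
$$

*Step 1: the case $|\theta g|\le1$.* Assume first that $g$ is smooth, so that $\psi=\mathcal Rg$ is smooth and bounded. For every $p$, the function $\theta\psi(u)+|u-p|^2/2$ attains its minimum. At a minimizer, $p=u+\theta\nabla\psi(u)$ and $I+\theta\nabla^2\psi(u)\succeq0$. The determinant of this matrix is then at most $e^{\theta\operatorname{tr}\nabla^2\psi}$. The area formula gives
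$$
1=\int e^{-V(p)}\,dp\le\int e^{-V(u+\theta\nabla\psi)+\theta\operatorname{tr}\nabla^2\psi}\,du=\mathbb E_\mu e^{\theta\mathcal L\psi-D_V},
$$
where $D_V$ is evaluated as in (10). The function $\theta\mathcal L\psi$ has mean zero and is bounded by $2$. Therefore
$$
e^{-2}\,\mathbb E_\mu[1-e^{-D_V}]\le\mathbb E_\mu e^{\theta\mathcal L\psi}-1\le C\theta^2\|g\|_2^2,
$$
which implies (10).

For measurable $g$, approximate it in $L^2$ by smooth functions with the same uniform bound. The gradients of the resolvents converge in $L^2$. Fatou's lemma along a subsequence gives (10).

*Step 2: general $g$.* Let $\beta_\epsilon(r)=|\theta|^{-1}\max\{-1,\min\{1,r/\epsilon\}\}$. Let $\chi_\epsilon$ minimize, over $H^1(\mu)$, the strongly convex functional
$$
\mathbb E_\mu\Big[\tfrac12\chi^2+\tfrac12|\nabla\chi|^2+\int_0^\chi\beta_\epsilon(r)\,dr-g\chi\Big].
$$
With $g_\epsilon=\beta_\epsilon(\chi_\epsilon)$, its Euler equation is $(1-\mathcal L)\chi_\epsilon=g-g_\epsilon$. Test this equation against $g_\epsilon$. Since $\beta_\epsilon$ is nondecreasing and vanishes at zero, we get $\|g_\epsilon\|_2\le\|g\|_2$.

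Along a sequence $\epsilon\to0$, we have $g_\epsilon\to g_0$ weakly in $L^2$. Also $\chi_\epsilon\to\chi=\mathcal R(g-g_0)$ weakly in $H^1$ and, by local compactness, almost everywhere. The limit satisfies $|\theta g_0|\le1$ and $\|g_0\|_2\le\|g\|_2$.

On $\{\chi\ne0\}$, the functions $g_\epsilon$ converge pointwise to $|\theta|^{-1}\operatorname{sign}\chi$, so $|\theta g_0|=1$ there. Hence $\mu(\chi\ne0)\le\theta^2\|g\|_2^2$. Almost everywhere on $\{\chi=0\}$ we have $\nabla\chi=0$, that is, $\nabla\mathcal Rg=\nabla\mathcal Rg_0$. Step 1 applied to $g_0$ proves (10).

*Step 3: passage to $P$.* Fix a smooth convex function $\vartheta$ that vanishes on $(-\infty,0]$ and is positive with quadratic growth on $(0,\infty)$. Let
$$
V_\eta=U+\eta^{-1}\sum_i\vartheta(-z_i),\qquad \mu_\eta\propto e^{-V_\eta}.
$$
Then $\mu_\eta(\cdot\mid P)=\bar\pi$, and $\mu_\eta(P)\to1$ as $\eta\to0$. Extend $\varphi$ by zero, and let $\psi_\eta$ be its resolvent for $\mu_\eta$.

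By (F2), along a subsequence $\psi_\eta\to\psi$ weakly in $H^2_{\rm loc}(\operatorname{int}P)$, and $(\psi_\eta,\nabla\psi_\eta)\to(\psi,\nabla\psi)$ almost everywhere in $P$. Set $Y=\nabla\psi$. Passing to the limit in (F2) gives $|Y|\le2$, the bound (5), and
$$
h=\psi-\varphi,\qquad \mathbb E\psi=0,\qquad \mathbb E[\psi^2+|\nabla\psi|^2]\le\mathbb E[\varphi\psi].
$$

The measure $\bar\pi$ is the law of $(x,\rho(x)+e/G)$. Here $x\sim\pi$, the function $\rho$ is the $1$-Lipschitz maximum in (1), and $e$ is an independent standard exponential. The laws of $x$ and $e$ have Poincaré constants at most $1$ and $4$. So $\bar\pi$ has Poincaré constant at most $6$. It follows that $\|\psi\|_2\le\frac67\|\varphi\|_2$, which gives (4).

Finally, for almost every $u\in P$ with $u+\theta Y(u)\notin P$, we have $D_{V_\eta}(u+\theta\nabla\psi_\eta(u),u)\to\infty$. By (10) and Fatou's lemma,
$$
\bar\pi\big(u+\theta Y(u)\notin P\big)\le C\theta^2\|\varphi\|_2^2.
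$$
Taking $\theta=\pm1/\lambda$ gives (6). ∎

**Proof (Lemma 4).** *Step 1: the cost of the pins.* Let $\nu=\max_i|\langle c_i,Y\rangle|/z_i$. Integrating (6) and using $\|\varphi\|_2\ge N^{-2}$ gives
$$
\mathbb E\min\{\nu^2,N^{151}\}\le C\ell\|\varphi\|_2^2.
$$
Each reading contributes at most $N^{151}$ to $Y^\top\Pi Y$. On the event of Lemma 1(a), it also contributes at most $36\ell^4\nu^2$. There are at most $Jk$ readings. Put $B_0=B-(q-1)I=I+\bar H+\Pi$. Together with (5), we obtain
$$
\mathbb E[Y(u)^\top B_0Y(u)]\le C\ell^6k\|\varphi\|_2^2.\tag{11}
$$

*Step 2: an exact identity.* Define
$$
S(u)=\sum_\omega w\,(o-z_i(u))\langle c_i,Y(u)\rangle,\qquad h_\omega=\operatorname{div}Y-\langle\nabla U_\omega,Y\rangle .
$$
Then $h_\omega(u)=h(u)+q\langle y-u,Y(u)\rangle+S(u)$. Since $y-u=\delta v$ and $y-u'=-\delta v'$,
$$
h(u)+h(u')=\frac{\langle v',Y(u')\rangle-\langle v,Y(u)\rangle}{\delta}+h_\omega(u)+h_\omega(u')-S(u)-S(u').\tag{12}
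$$
Given $(u,y)$, the terms of $S(u)$ are martingale differences, because each reading uses new noise. So $\mathbb E[S(u)\mid u,v]=0$ and $\mathbb ES(u)^2=\mathbb E[Y^\top\Pi Y]$.

The pair $(u',\omega)$ has the law of $(u,\omega)$. Hence $\mathbb E[S(u')\mid u',v']=0$, with the same second moment. By (11), we may include $-S(u)$ in $Z^+$ and $-S(u')$ in $Z^-$. These estimates also give $\|h_\omega(u)\|_2\le N^2$.

*Step 3: a Gaussian decomposition.* Fix a good record and write $\gamma=\gamma_\omega$. Define
$$
X=Y\cdot\min\{1,\min_iz_i/\sigma_i\}\ \text{ on }P,\qquad X=0\ \text{ off }P.
$$
The cutoff vanishes on $\partial P$, equals $1$ on $P_\omega$, and is $\|B\|_{\rm op}^{1/2}$-Lipschitz. Thus $X\in H^1(\gamma)$ for almost every good record, and $\operatorname{div}_\gamma X=h_\omega$ on $P_\omega$. Since $\gamma\le p_\omega$ on $P$,
$$
\mathbb E_\gamma\|\nabla X\|_F^2\le2\,\mathbb E_{p_\omega}\|\nabla Y\|_F^2+8N^{150}e^{-\ell^2/4},\qquad
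\mathbb E_\gamma X^\top B_0X\le\mathbb E_{p_\omega}Y^\top B_0Y.\tag{13}
$$

Use coordinates that diagonalize $B$, with eigenvalues $\beta_j\ge q$. The eigenvalues of $\Xi$ are $\theta_j=1-(q-1)/\beta_j\in(0,1)$, and those of $B_0$ are $\beta_j\theta_j$. Let $\mathcal T$ be the Markov operator of (3). By Mehler's formula, it multiplies the Hermite polynomial of multi-index $\alpha$ by
$$
\lambda_\alpha=\prod_j(-\cos\theta_j)^{\alpha_j}.
$$
Call coordinate $j$ *stiff* if $\beta_j\ge2q$. Stiff coordinates have $\theta_j\ge1/2$. Write $X=X_1+X_2+X_3$, where $X_1$ is the projection of $X$ on the stiff coordinates and $X_2=\mathbb E_\gamma(X-X_1)$. Put $F_l=\operatorname{div}_\gamma X_l$.

The field $X_3$ is centered and has no stiff component. The Poincaré inequality gives $\mathbb E_\gamma X_3^\top BX_3\le2\mathbb E_\gamma\|\nabla X\|_F^2$. By (F3),
$$
\mathbb E_\gamma F_3^2\le3\,\mathbb E_\gamma\|\nabla X\|_F^2.\tag{14}
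$$

The function $F_1$ has conditional mean zero given the non-stiff coordinates. Each of its Hermite terms therefore contains a stiff index, and so has $|\lambda_\alpha|\le\cos\frac12$. By (F3),
$$
\mathbb E_\gamma F_1^2\le\mathbb E_\gamma\big[2X^\top B_0X+\|\nabla X\|_F^2\big].
$$

The function $F_2$ is linear in the non-stiff coordinates. Its $j$th term has squared norm $\beta_jX_{2,j}^2$ and eigenvalue $-\cos\theta_j$.

Let $F=F_1+F_2$, with orthonormal Hermite coefficients $\hat F_\alpha$, and let $\phi=(I-\mathcal T)^{-1}F$. Define
$$
\tilde Z^+=\phi(u^\circ)-\mathcal T\phi(u),\qquad \tilde Z^-=\phi(u)-\mathcal T\phi(u^\circ).
$$
Then $\tilde Z^++\tilde Z^-=F(u)+F(u^\circ)$. Consider the *Gaussian pair law*, under which $u\sim\gamma$ and $u^\circ$ is given by (3). By reversibility, $\tilde Z^+$ is centered given $u$ and $\tilde Z^-$ is centered given $u^\circ$. Each has second moment
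$$
\sum_\alpha\frac{1+\lambda_\alpha}{1-\lambda_\alpha}\hat F_\alpha^2
\le C\,\mathbb E_\gamma F_1^2+\sum_j\beta_j\theta_jX_{2,j}^2
\le C\,\mathbb E_\gamma\big[X^\top B_0X+\|\nabla X\|_F^2\big].\tag{15}
$$

*Step 4: return to the chain.* Let $\mathcal A$ be the event that $\omega$ is good and $u,u^\circ\in P_\omega$. Lemma 1(b) gives $\mathbb P(\mathcal A^c)\le N^{-48}$. On $\mathcal A$ we have $u'=u^\circ$ and
$$
h_\omega(u)+h_\omega(u')=F_3(u)+F_3(u')+\tilde Z^++\tilde Z^-.
$$
Given a good record, the measure of $(u,u')$ on $\mathcal A$ is the Gaussian pair law restricted to $P_\omega\times P_\omega$, multiplied by $1/\gamma(P)\le2$.

For good records, let $R_\omega$ be $F_3\mathbf 1_{P_\omega}$ minus its mean under $p_\omega$. Add to $Z^+$ the variable $\tilde Z^+\mathbf 1_{\mathcal A}$ minus its conditional mean given $(\omega,u)$. Add to $Z^-$ the variable $\tilde Z^-\mathbf 1_{\mathcal A}$ minus its conditional mean given $(\omega,u')$. The stated second moment bounds follow from (5), (11) and (13)–(15).

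Under the Gaussian pair law, the three subtracted means would vanish without the restriction to $P_\omega$. By Cauchy–Schwarz, each therefore has $L^1$ norm at most $N^{O(1)}e^{-\ell^2/8}$. All other discrepancies are supported on $\mathcal A^c$ and have $L^2$ norm at most $CN^2$. Hence $\mathbb E|\mathrm{err}|\le N^{-10}$. ∎

### B. Proof of propositions

**Proof (Proposition 1).** We construct $W$ by an observation process in the spirit of stochastic localization [26]. This process is used only in the analysis.

*Step 1: the process.* Put
$$
\lambda=(\ell\log\ell)^{1/4},\qquad J_0=1+\lceil240\ell/\lambda^2\rceil,\qquad \Delta_j=(2\ell)^{1-j}\Delta .
$$
Draw $u\sim\bar\pi$ and start with $W=\{0\}$. At stage $j=1,\dots,J_0$, observe $u$ with independent isotropic Gaussian noise, chosen so that the accumulated precision is $\Delta_j^{-2}$.

In this proof, write $\sigma_i=\Delta_j\operatorname{dist}(c_i,W)$, and let $\bar z_i$ be the conditional mean of $z_i(u)$ given all observations so far. While some $i$ has $\bar z_i<\lambda\sigma_i$, observe $z_i(u)$ exactly for the least such $i$, and add $c_i$ to $W$. Each exact observation increases $\dim W$ by one, so the loop ends.

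At any time during stage $j$, the conditional law of $u$ is $\Delta_j^{-2}$-strongly log-concave on a translate of $W^\perp$. By (F1), $z_i(u)-\bar z_i$ is conditionally sub-Gaussian with proxy $\sigma_i^2$.

*Step 2: all normals become close to $W$.* Fix $i$, and let $E_j$ be the event that $z_i(u)<\sigma_i$ at the end of stage $j$. Condition on the observations at that time. If $\sigma_i=0$, then $E_j$ is impossible. Otherwise $\bar z_i\ge\lambda\sigma_i$, and there are two cases.

- If $\bar z_i>\ell\sigma_i$, then $E_j$ has conditional probability at most $e^{-(\ell-1)^2/2}$.
- If $\bar z_i\le\ell\sigma_i$, then $E_j$ has conditional probability at most $e^{-(\lambda-1)^2/2}$. Markov's inequality gives $z_i(u)<2\ell\sigma_i$ with conditional probability at least $1/2$. For $j\ge2$ this last event implies $E_{j-1}$, because $2\ell\Delta_j=\Delta_{j-1}$ and $W$ only grows.

Consequently,
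$$
\mathbb P(E_j)\le2e^{-(\lambda-1)^2/2}\,\mathbb P(E_{j-1})+e^{-(\ell-1)^2/2}.
$$
The first coefficient is at most $e^{-\lambda^2/4}$, so $\mathbb P(E_{J_0})\le2N^{-60}$. Except with probability $2N^{-59}$, the final $W$ thus satisfies $\operatorname{dist}(c_i,W)\le z_i(u)/\Delta_{J_0}$ for all $i$. For large $C_0$ we have $\Delta/\Delta_{J_0}\le\Theta$. It remains to bound $\dim W$.

*Step 3: a Gaussian reference law.* Let $\bar x=\mathbb E_\pi x$. The identity $\mathbb E_\pi\nabla s=0$ gives $\nabla f(\bar x)=-G\bar a$ for some $|\bar a|\le1$. Hence
$$
\bar\pi(u)\propto e^{-\frac12(x-\bar x)^\top H(x-\bar x)}\varrho(u),\qquad \varrho(u)=e^{-G(t-\langle\bar a,x\rangle)}\mathbf 1_P(u).
$$
Write the first observation as $u+\Delta\xi$. Given it, $u$ has law proportional to $\varrho\,\gamma_1$. Here $\gamma_1=\mathcal N(m_1,B_1^{-1})$ depends only on that observation, and
$$
B_1=\bar H+\Delta^{-2}I,\qquad u-m_1=B_1^{-1}\big((H(x-\bar x),0)-\xi/\Delta\big).
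$$
Define a law $\mathbb Q$ by keeping the law of the first observation, drawing $u\sim\gamma_1$, and then applying the same observation rules. The rules are functions of the observed history. Extend them arbitrarily to histories that are impossible under the true law $\mathbb P$. The likelihood ratio is
$$
\Lambda=\frac{d\mathbb P}{d\mathbb Q}=\frac{\varrho(u)}{\int\varrho\,d\gamma_1}.
$$

For a unit vector $e$, (F1) shows that $\langle e,u-m_1\rangle$ is sub-Gaussian under $\mathbb P$ with proxy $2\Delta^2$. Except with probability $N^{-60}$, it is therefore at most $\ell\Delta$ in absolute value for all the vectors $e=(a_i,0)$, $(\bar a,0)$ and $(0,1)$.

Fix such an outcome and draw $u'=(x',t')\sim\gamma_1$. With probability at least $1/2$, we have $|\langle a,x'-x\rangle|\le2\ell\Delta$ for all $a\in\{a_1,\dots,a_n,\bar a\}$. Independently, $t'-t\in[2\ell\Delta,3\ell\Delta]$ with probability at least $e^{-C\ell^2}$. On both events, $u'\in P$ and $\varrho(u')\ge e^{-5G\ell\Delta}\varrho(u)$. Since $G\Delta\le\sqrt G$, we conclude that
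$$
\mathbb P\big(\log\Lambda>C\ell^2\sqrt G\big)\le N^{-60}.\tag{16}
$$

*Step 4: each exact observation separates the two laws.* Condition on the history before an exact observation, and consider $Z=z_i(u)/\sigma_i$. Under $\mathbb P$, it is nonnegative with mean below $\lambda$. Under $\mathbb Q$, it is Gaussian with variance in $[1/2,1]$, because $\bar H\preceq\Delta_j^{-2}I$.

If its mean under $\mathbb Q$ is at most $3\lambda$, then $\mathbb Q(Z<0)\ge\Phi(-3\sqrt2\lambda)\ge e^{-10\lambda^2}$. Otherwise $\mathbb Q(Z\le2\lambda)\le1/4$, whereas $\mathbb P(Z\le2\lambda)\ge1/2$. In both cases the two conditional laws are at total variation distance at least $e^{-10\lambda^2}$. Their Hellinger affinity is thus at most $e^{-\theta}$, where $\theta=\frac12e^{-20\lambda^2}$.

Let $\Lambda'$ be the likelihood ratio of the complete observed history. It is the product of the conditional likelihood ratios of the observations. Under $\mathbb P$, the conditional mean of the inverse square root of each factor is its affinity. This is at most $1$ for a noisy observation and at most $e^{-\theta}$ for an exact one. Therefore
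$$
\mathbb E_{\mathbb P}\big[(\Lambda')^{-1/2}e^{\theta\dim W}\big]\le1.
$$
Also $\mathbb E_{\mathbb P}[\Lambda'/\Lambda]\le\mathbb E_{\mathbb Q}\Lambda'=1$. Markov's inequality for these two bounds, together with (16), gives $\theta\dim W\le C\ell^2\sqrt G$ except with probability $3N^{-60}$. For large $C_0$, this implies $\dim W\le\Theta\sqrt G$. ∎

**Proof (Proposition 2).** Let $(u_j,v_j)$, $0\le j\le T$, be a stationary sequence of reflection steps. Write $\mathcal D=\mathcal D(\varphi)$. An accepted Gibbs proposal is an independent draw from $p_\omega$, and $\gamma_\omega(P)\ge1/2$ for good records. The definition of a round therefore gives
$$
\frac1T\sum_{j=1}^T\|\varphi(u_j)-\varphi(u_0)\|_2^2\le8\mathcal D,\qquad
\mathbb E\big[\mathbf 1_{\{\omega\text{ good}\}}\operatorname{Var}_{p_\omega}\varphi\big]\le8\mathcal D.\tag{17}
$$
Write (7) for each of the $T$ steps, multiply by $\varphi(u_0)$, take expectations, and average.

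On the left, replace $\varphi(u_0)$ by $\varphi(u_j)$ in each term containing $h(u_j)$. By (4) and (17), the left side is at most
$$
-\tfrac27\|\varphi\|_2^2+C\sqrt{\mathcal D}\,\|\varphi\|_2 .
$$
The terms on the right are bounded in absolute value as follows.

- The first term telescopes. It contributes at most $C\|\varphi\|_2^2/(T\delta)\le C\ell^{-7}\|\varphi\|_2^2$.
- In the $R$ terms, make the same replacement, and then subtract from $\varphi$ its mean given the record. Both parts of (17) together give the bound $C\sqrt{\mathcal D}\,\|\varphi\|_2$.
- The terms $Z^+$ are orthogonal to $\varphi(u_0)$ by the Markov property.
- The terms $Z^-$ are pairwise orthogonal. Indeed, each is centered given the state that ends its step, and later steps depend on that step only through this state. They contribute at most $C(\ell^6k/T)^{1/2}\|\varphi\|_2^2\le C\ell^{-1/2}\|\varphi\|_2^2$.
- The errors contribute at most $N^{-10}\le N^{-6}\|\varphi\|_2^2$.

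For large $N$ we obtain $\frac17\|\varphi\|_2^2\le C\sqrt{\mathcal D}\,\|\varphi\|_2$. ∎

### C. Proof of theorems

**Proof (Theorem 1).** Fix a sketch satisfying (2). Let $\mu_j$ be the law after $j$ exact rounds. Invariance of $\bar\pi$ shows that $\mu_j$ is $M$-warm. So $\varphi_j=(d\mu_j/d\bar\pi-1)/M$ is centered and bounded by $1$.

We have $\mathcal K=(I+\mathcal K')/2$ for a contraction $\mathcal K'$ of $L^2(\bar\pi)$. It follows that
$$
\|\varphi_{j+1}\|_2^2=\|\mathcal K^*\varphi_j\|_2^2\le\|\varphi_j\|_2^2-\mathcal D(\varphi_j).
$$
By Proposition 2, $\|\varphi_j\|_2\le N^{-2}$ after $C\ell$ rounds. The total variation error is then at most $MN^{-2}\le\mathcal E/10$.

The input of every exact step is $M$-warm with respect to its stationary law. By Lemma 2, simulating the steps adds error at most $C\ell TMN^{-10}\le\mathcal E/10$. Failure of (2) adds $N^{-50}$. Projection to $x$ does not increase the error.

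The number of queries is $O(k\ell+\ell T\log^3(Nd))$, which is within the stated bound. ∎

**Proof (Theorem 2).** *Step 1: the instances.* Let $\Gamma$ be a $d\times d$ standard Gaussian matrix. Let $\Psi(z)$ be either $\|z\|_\infty$ or $|z|^2/2$. The law proportional to $e^{-\Psi}$ is centered and log-concave with covariance $\varsigma^2I$, where $\varsigma^2=(d+1)(d+2)/3$ or $\varsigma^2=1$, respectively. For a small constant $\eta$, put $\alpha=\eta/(\varsigma^2d)$ and
$$
\pi^0_\Gamma(x)=\frac{|\det\Gamma|\,e^{-\Psi(\Gamma x)}}{\int e^{-\Psi}},\qquad \pi_\Gamma\propto e^{-\alpha|x|^2/2}\pi^0_\Gamma .
$$
Except with probability $e^{-d/2}$, we have $\|\Gamma\|_{\rm op}\le3\sqrt d$. On that event, rescaling $x$ by $\sqrt\alpha$ puts $\pi_\Gamma$ in the form (1).

- The first choice of $\Psi$ has $n=2d$, $H=I$, and slopes at most $Cd^2/\sqrt\eta$.
- The second has $A=0$ and $I\preceq H\preceq(1+9d^2/\eta)I$.

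Use the first if $G\ge\kappa$ and the second otherwise. Take $d=\lfloor c_\eta\sqrt{G+\kappa}\rfloor$ with $c_\eta>0$ small enough for the instance to be admissible.

Suppose that the algorithm makes at most $d/5$ queries. We impose this limit on inadmissible instances too. Each query needs at most two products with $\Gamma$ or $\Gamma^\top$. Give the algorithm a point $x_0\sim\pi^0_\Gamma$, and call its output $x_1$.

*Step 2: a correct sampler forgets its input.* We have $x_0=\Gamma^{-1}z$, where $z$ has density proportional to $e^{-\Psi}$ and is independent of $\Gamma$. By rotation invariance, $|x_0|$ has the law of $|z|/|g|$, with $g$ an independent standard normal. So $|x_0|/(\varsigma\sqrt d)$ is tight, uniformly in $d$.

Fix an absolute constant $R$ such that the centered ball $E$ of radius $R\varsigma\sqrt d$ has $\mathbb P(x_0\in E)\ge0.9$. Put $p(\Gamma)=\pi^0_\Gamma(E)$. Tightness also gives
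$$
\mathbb E\,\mathrm{TV}(\pi_\Gamma,\pi_\Gamma^0)\le\mathbb E\big[1-e^{-\alpha|x_0|^2/2}\big],
$$
which tends to zero with $\eta$, uniformly in $d$.

Either $\pi_\Gamma(E)<1/M_0$, or $\pi_\Gamma(\cdot\mid E)$ is $M_0$-warm. In both cases, the guarantee of the algorithm implies
$$
\big|\mathbb P(x_0,x_1\in E\mid\Gamma)-p(\Gamma)^2\big|\le\mathcal E_0+M_0^{-1}+3\,\mathrm{TV}(\pi_\Gamma,\pi_\Gamma^0)+\mathbf 1_{\{\|\Gamma\|_{\rm op}>3\sqrt d\}}.\tag{18}
$$
Let $\iota$ be the expectation of the right side. We can make $\iota$ as small as we wish by choosing $\mathcal E_0$, $M_0$ and $\eta$, and then taking $G+\kappa$ large. By Jensen's inequality, $\mathbb P(x_0,x_1\in E)\ge0.81-\iota$.

Let $e$ be a left singular vector for $\sigma_{\min}(\Gamma)$. Then $|x_0|\ge|\langle e,z\rangle|/\sigma_{\min}(\Gamma)$. A log-concave density on $\mathbb R$ with variance $\varsigma^2$ is bounded by $1/\varsigma$. Hence $p(\Gamma)\le2R\sqrt d\,\sigma_{\min}(\Gamma)$.

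Edelman's estimate [27] states that $\mathbb P(\sigma_{\min}(\Gamma)\le\epsilon/\sqrt d)\le C\epsilon$. With (18), it gives
$$
\mathbb P\big(x_0,x_1\in E,\ \sigma_{\min}(\Gamma)\le\epsilon/\sqrt d\big)\le CR^2\epsilon^3+\iota.\tag{19}
$$

*Step 3: few queries cannot detect a small singular value.* First fix $x_0$ and the random seed, and let $\Gamma$ be standard Gaussian. We maintain known orthonormal bases in which $\Gamma$ is known except for a square block $\Gamma'$. This block is standard Gaussian and independent of everything revealed. Initially $\Gamma'=\Gamma$.

To answer a product with $\Gamma$, it is enough to reveal $\Gamma'v$ for one known unit vector $v$. Reveal also $\Gamma'^\top e'$, where $e'=\Gamma'v/|\Gamma'v|$. In bases that begin with $v$ and $e'$, the matrix $\Gamma'$ is block triangular, with known first row and column. Its remaining block is again standard Gaussian and independent of what has been revealed. Products with $\Gamma^\top$ are handled by transposition.

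In each such reduction, the absolute determinant of the block changes by a known factor. The inverse of the new block is a submatrix of the inverse of the old one, so the least singular value does not decrease.

Apply this procedure first to the product $\Gamma x_0$ and then to the products requested by the algorithm. Add dummy products until the block has size $d'=\lceil d/2\rceil$. Then $\sigma_{\min}(\Gamma)\le\sigma_{\min}(\Gamma')$.

Now let $x_0\sim\pi^0_\Gamma$. With respect to Gaussian measure for $\Gamma$ and Lebesgue measure for $x_0$, the joint density is proportional to $|\det\Gamma|\,e^{-\Psi(\Gamma x_0)}$. This equals $|\det\Gamma'|$ times a function of the revealed data. So $\Gamma'$ is independent of $(x_0,x_1)$, and its law is the Gaussian law tilted by $|\det\Gamma'|$.

The tilt cancels the factor $\prod_i\lambda_i^{-1/2}$ in the square Wishart eigenvalue density [27]. The eigenvalues of $\Gamma'^\top\Gamma'$ therefore have density proportional to
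$$
e^{-\sum_i\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|\qquad\text{on }(0,\infty)^{d'}.
$$
Shifting all eigenvalues by $r$ shows that $\mathbb P(\lambda_{\min}>r)=e^{-d'r/2}$. For $\epsilon\le1$, it follows that $\mathbb P(\sigma_{\min}(\Gamma')\le\epsilon/\sqrt d)\ge\epsilon^2/8$. By independence and (19),
$$
(0.81-\iota)\,\frac{\epsilon^2}{8}\le CR^2\epsilon^3+\iota .
$$
Choose the absolute constant $\epsilon$ small, and then make $\iota$ small. The inequality then fails, so the algorithm must make more than $d/5$ queries. ∎
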